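# A Nonlinear Shannon Limit for a Quantized Optical Fiber Model with Group Velocity Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract**—A $K$-user wavelength-division multiplexing (WDM) model with cross-phase modulation and group velocity mismatch is studied for quantized fields and strictly band-limited transmitters and receivers. The Kerr response is instantaneous, and second-order dispersion and four-wave mixing are neglected. One photon shifts the phase of an adjacent carrier by $\chi\le1$, and each user sends $P$ photons per symbol. It is shown that the sum capacity is at most $2K\log(1/\chi)+cK+c\log^2(e+P)$, where $c$ is an absolute constant, even with arbitrary quantum states and joint encoding and detection. In the limit of many users, the spectral efficiency is therefore bounded uniformly in the launch power. For laser light the last term improves to $c\log(e+P)$, so the sum pre-log is bounded independently of $K$. Without self-phase modulation, separate coherent receivers achieve $\frac23\log(1/\chi)-c$ per user at a suitable power. This determines the ceiling to within a factor of three and an additive constant.

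## I. Introduction

Estimates of the spectral efficiency of WDM fiber links reach a maximum at a finite launch power [4]–[6]. This maximum is called the nonlinear Shannon limit. The estimates are lower bounds on capacity, however, and they leave open whether any such limit applies to all codes [7].

Ghozlan and Kramer gave evidence that it might not. For a model with cross-phase modulation (XPM), they showed that *interference focusing* gives every user the pre-log 1, first without dispersion [2] and then with group velocity mismatch (GVM) [1], [3]. Their scheme controls the energy of each pulse exactly, noise enters only at the receivers, and the filter banks of [1] widen as the power grows.

The general upper bound for the nonlinear Schrödinger (NLS) channel is $\log(1+\mathrm{SNR})$ [8]. The multiuser outer bounds for perturbative models also grow with power [9], [10]. Closest to our approach is Kramer's work on a single dispersion-free channel with distributed amplification [11], from which we take the idea of bounding the received energy through the autocorrelation function. For a fixed amplifier bandwidth, that bound grows as $\frac12\log P$. It decays if the amplifier bandwidth is made to grow with the power.

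In this paper, we fix the bandwidth of each user in the model of [1], [3], and we take into account that light consists of photons. We prove that a nonlinear Shannon limit then exists in the limit of many users, for all codes, quantum states and receivers.

The physical effect is known: XPM converts the photon noise of one carrier into phase noise on another [12]. With GVM, every photon puts a small phase step on its neighbors, so a strong carrier scatters the weaker ones out of their bands. The main difficulty is that the users could take turns being strong, or pass through the zeros of each other's signals. We show that band-limited signals cannot do this often enough.

The results concern a simplified model. As in [1], the carriers are separate fields and the Kerr response is instantaneous. Light that leaves its band is discarded. We make no claim about the full NLS equation.

## II. Fiber Channel Models

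Consider $K$ fields on equally spaced carriers. Without loss, second-order dispersion and four-wave mixing, they obey [3, Sec. II]

$$\frac{\partial A_k}{\partial z}+kd\,\frac{\partial A_k}{\partial t}=i\gamma\Big(|A_k|^2+2\sum_{l\ne k}|A_l|^2\Big)A_k ,$$

where $d>0$ is the GVM of adjacent carriers. We measure time in symbol periods and $|A_k|^2$ in photons per symbol period. For a fiber of length $L$, define

$$M=dL,\qquad \chi=2\gamma/d,\qquad \chi_{kl}=\chi/|k-l| .$$

We assume throughout that $M\ge1$ and $0<\chi\le1$. The parameter $\chi$ is the coefficient $h_{12}$ of [1] for a pulse containing one photon.

Let $W_{kl}(t)$ be the interval between $t$ and $t+(k-l)M$. Apart from a delay, field $k$ leaves the fiber multiplied by

$$\exp\Big(i\gamma L|A_k(t)|^2+i\sum_{l\ne k}\chi_{kl}\int_{W_{kl}(t)}|A_l(s)|^2ds\Big),\tag{1}$$

where the $A_l$ now denote the launched fields. The first term is self-phase modulation (SPM) and the second is XPM.

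## III. Continuous-Time Model

We use cyclic blocks, so that time is a circle of integer length $n\ge2KM$. A state of light is described by a wavefunction of the photon times $N=(N_1,\dots,N_K)$. We write $N_l(B)$ for the number of photons of field $l$ in a set $B$, and $N_l(s,t)$ for the number strictly between $s$ and $t$.

Two photons that cross in the fiber acquire the phase $\chi_{kl}$. The fiber is thus the unitary operator that multiplies the wavefunction by $e^{i\Phi(N)}$, where

$$\Phi(N)=\sum_k\Psi_k(N_k)+\sum_{k<l}\chi_{kl}\sum_{t\in N_k}N_l(W_{kl}(t)).\tag{2}$$

The XPM term is the instantaneous-response case of the quantum input-output relations in [13, eqs. (7)–(8)]. The real functions $\Psi_k$ represent SPM, and they are arbitrary in our upper bounds.

Adding a photon to field $k$ at time $t$ changes $\Phi$ by

$$\phi_k(t)=\psi_k(t;N_k)+\sum_{l\ne k}\chi_{kl}N_l(W_{kl}(t)),\tag{3}$$

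where $\psi_k$ comes from $\Psi_k$. The XPM term is that of (1) with energies replaced by photon counts. Let $a_k(t)$ be the annihilation operator of field $k$. For an input state $\Omega$, the autocorrelation function of the output is

$$\Lambda_k(t,s)=\big\langle a_k(s)\Omega,\ e^{i(\phi_k(t)-\phi_k(s))}a_k(t)\Omega\big\rangle .\tag{4}$$

By *laser light* we mean coherent states with amplitudes $A_1,\dots,A_K$, or mixtures of such states. Given the amplitudes, the $N_l$ are independent Poisson processes with intensities $|A_l|^2$. In this case (4) is the autocorrelation of the classical random field

$$F_k(t)=A_k(t)e^{i\phi_k(t)}.\tag{5}$$

We will use the notation and bound

$$\kappa_{kl}=1-\cos\chi_{kl}\ \ge\ \frac{\chi^2}{3(k-l)^2}.\tag{6}$$

## IV. Discrete-Time Model

Let $\mathcal V$ be the span of $e^{2\pi imt/n}$, $0\le m<n$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Its kernel satisfies $\Pi(t,t)=1$. Transmitter $k$ may excite only the $n$ modes of $\mathcal V$ in field $k$, and receiver $k$ obtains only these modes. Each user sends at most $nP$ photons per block on average.

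For laser light and $\Psi_k=0$, coherent (heterodyne) detection gives the classical channel

$$Y_k=\Pi F_k+Z_k,\tag{7}$$

where $Z_k$ has independent $\mathcal{CN}(0,1)$ components.

*Definition 1:* A block is one channel use. We consider the supremum over $n$ of the achievable sum rates, in nats per symbol period, for three classes of codes.

- $C_{\rm ic}(K,P)$: independent laser transmitters and separate heterodyne receivers.
- $C_{\rm las}(K,P)$: laser light, a joint encoder, and any joint measurement.
- $C_{\rm q}(K,P)$: arbitrary quantum states, a joint encoder, and any joint measurement.

Clearly $C_{\rm ic}\le C_{\rm las}\le C_{\rm q}$. Each user has unit bandwidth, so $C/K$ is the spectral efficiency. Below, $c$ denotes positive absolute constants whose values may change from line to line. In particular, they do not depend on $K,P,M,n,\chi$ or $\Psi$.

**Theorem 1.** For any SPM,
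$$C_{\rm q}(K,P)\le K\Big(2\log\frac1\chi+c\Big)+c\log^2(e+P).$$

**Theorem 2.** For any SPM,
$$C_{\rm las}(K,P)\le K\Big(2\log\frac1\chi+c\Big)+c\log(e+P).$$

**Theorem 3.** If all $\Psi_k=0$, then
$$C_{\rm ic}(K,P)\ge\max\Big\{\log(1+P),\ K\big(\log\min\{P,\chi^{-2/3}\}-c\big)\Big\}.$$

Hence, without SPM, each of the three capacities satisfies

$$\frac23\log\frac1\chi-c\ \le\ \sup_P\ \limsup_{K\to\infty}\frac{C(K,P)}K\ \le\ 2\log\frac1\chi+c .\tag{8}$$

The upper bound holds with SPM as well. For finite $K$, it holds for all $P\le e^{\sqrt K}$, and for all $P\le e^K$ with laser light. A term that grows with $P$ is unavoidable in Theorems 1 and 2, because one user can transmit alone. For laser light, the high-power sum pre-log is at most an absolute constant, whereas a linear fiber has the sum pre-log $K$.

## V. Output Entropy and Dominance

By Holevo's bound [14] and subadditivity of entropy, it suffices to bound the von Neumann entropy $H(\rho)$ of the $nK$ received modes in one block. We do this for any admissible input with at most $nKP$ photons on average. The bounds are concave in $P$, so they may be averaged over the blocks of a code.

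Let $Y=(Y_1,\dots,Y_K)$ be the outcome of heterodyne detection of $\rho$. Wehrl's inequality [15] states that

$$H(\rho)\le h(Y)-nK\log\pi .\tag{9}$$

**Lemma 1.** Let a heterodyne outcome $Y$ be jointly distributed with side information $\Theta$. Let $w=(w_1,\dots,w_K)$ be a discrete random variable determined by $\Theta$, whose components are bounded functions $w_k(t)\ge\chi^{-2}$. Put $\Sigma_k=\Pi w_k\Pi$ on $\mathcal V$. Let $F_k$ be any random field whose autocorrelation given $\Theta$ equals that of the detected field $k$. Then

$$h(Y)-nK\log\pi\le nK+H(w)+\sum_k\mathbb E\Big[\log\det\Sigma_k+\|\Sigma_k^{-1/2}\Pi F_k\|^2\Big].\tag{10}$$

Moreover, if $Q_k$ is the orthogonal projection onto $w_k^{1/2}\mathcal V$, then for every $g$,

$$\|\Sigma_k^{-1/2}\Pi g\|=\|Q_k(w_k^{-1/2}g)\|\le\|w_k^{-1/2}g\| .\tag{11}$$

*Proof:* We have $h(Y)\le H(w)+\sum_kh(Y_k|w)$. Bound each term by the cross entropy with $\mathcal{CN}(0,\Sigma_k)$. Given $\Theta$, the second-moment matrix of $Y_k$ is that of $\Pi F_k$ plus the identity, and $\operatorname{tr}\Sigma_k^{-1}\le n$. This proves (10). Equation (11) follows from $Q_k=w_k^{1/2}\Pi\Sigma_k^{-1}\Pi w_k^{1/2}$. ∎

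To bound the determinants, let $f$ be smooth and real, with Fourier coefficients $\hat f_m$. The strong Szegő theorem, together with the monotonicity of normalized Toeplitz determinants [16, Ch. 6], gives

$$\log\det(\Pi e^f\Pi)\le\int f\,dt+\sum_{m\ge1}m|\hat f_m|^2 .\tag{12}$$

The next lemma limits how often one user can dominate a group of users.

**Lemma 2.** Let $S_l$, $l\in G$, be non-negative trigonometric polynomials of degree less than $n$, and let $R\ge4$. Define

$$S=1+\sum_{l\in G}S_l,\qquad\beta=S^2-\sum_{l\in G}S_l^2,\qquad E_k=\{t:\ S^2\ge R\beta,\ S_k>S/2\}.$$

The sets $E_k$, $k\in G$, are disjoint, and together they consist of at most $2n$ arcs. Outside $E_k$ we have

$$S_k\le2R\Big(1+\sum_{l\in G\setminus k}S_l\Big).\tag{13}$$

*Proof:* The real trigonometric polynomial $S^2-R\beta$ has degree at most $2n-2$. The set where it is non-negative therefore has at most $2n$ components. On this set, $S\max_lS_l\ge\sum_lS_l^2\ge\frac34S^2$. Hence each component belongs to exactly one $E_k$.

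If $S_k\le S/2$, then (13) is clear. Otherwise, outside $E_k$ we have $S^2<R\beta\le R(S^2-S_k^2)\le2RS(S-S_k)$. ∎

By *groups of size $D$* we mean a partition of the users into at most $1+K/D$ sets of at most $D$ consecutive users.

## VI. Arbitrary Quantum States

We prove Theorem 1 by using half of the photons as side information about the other half.

Pass each output field through a balanced beam splitter. Record the times $N'$ of all reflected photons, and apply heterodyne detection to the transmitted band modes. The outcome $\tilde Y$ has the law of $(Y+Z)/\sqrt2$ with independent standard Gaussian $Z$. Thus

$$h(Y)\le h(\tilde Y)+nK\log2 .\tag{14}$$

We apply Lemma 1 to $\tilde Y$ with $\Theta=N'$, taking $F_k$ to be conditionally Gaussian.

Let $N''$ be the times that photon counting would give for the transmitted photons, and let $N=N'+N''$. Given $N$, the photons are assigned to $N'$ and $N''$ by independent fair coins. The fiber is diagonal in the photon times, so the splitting and the counting of $N'$ may be moved to its input. Given $N'$, the transmitted light is therefore a state of the band modes, acted on by $e^{i\Phi(N'+N'')}$. In particular, the conditional intensity $S_l(t)$ of $N''_l$ given $N'$ is a non-negative trigonometric polynomial of degree less than $n$.

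Divide the circle into $4n$ cells of length $1/4$. For a user $k$, a cell $J$, a time $t\in J$ and a photon configuration $\nu$, define

$$\tau_a(t;\nu)=\int_J\prod_{l\ne k}\Big(1-\frac{\kappa_{kl}}a\Big)^{\nu_l(s,t)}ds\ \le1,\qquad a\in\{2,4\},$$

$$\mu_{kJ}=\mathbb E\Big[\sum_{t\in N''_k\cap J}\tau_2(t;N'')\ \Big|\ N'\Big].$$

One may view $\tau_2$ as a coherence time, and $\mu_{kJ}$ as the number of photons per coherence time.

**Lemma 3.** If $g$ is supported in $J$, then $\mathbb E[\,|\langle g,F_k\rangle|^2\mid N']\le\|g\|_\infty^2\,\mu_{kJ}$.

*Proof:* By linearity we may assume that the conditional band-limited state $\Omega$ is pure. Fix $s<t$ in $J$ and $l\ne k$, and put $f=1_{W_{kl}(t)}-1_{W_{kl}(s)}$. This function has modulus 1 on $(s,t)$, and its support has measure at most $1/2$.

Let $T=\Pi e^{i\chi_{kl}f}\Pi$. For $v\in\mathcal V$, put $y=(e^{i\chi_{kl}f}-1)v$. Since $\Pi(t,t)=1$, the size of the support of $y$ gives $\|\Pi y\|^2\le\frac12\|y\|^2$. Hence

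$$\|v\|^2-\|Tv\|^2=\|y-\Pi y\|^2\ge\tfrac12\|y\|^2\ge\kappa_{kl}\int_s^t|v|^2 .$$

Let $B=\Pi\big(1-\frac12\kappa_{kl}1_{(s,t)}\big)\Pi$. We have shown that $T^*T\le B^2$, and likewise $TT^*\le B^2$. The square root is operator monotone, so $|T|\le B$ and $|T^*|\le B$. The polar decomposition then gives $T=B^{1/2}CB^{1/2}$ with $\|C\|\le1$.

Write $\Gamma(T)$ for the operator that applies $T$ to every photon of field $l$. The map $\Gamma$ is multiplicative and preserves contractions. The vectors $a_k(s)\Omega$ and $a_k(t)\Omega$ in (4) are band-limited. Between them, the phase factor thus acts as $\Gamma(T)$ on each field $l\ne k$, and as a contraction on field $k$. The photons $N'$ contribute only known phases.

On band-limited states, $\Gamma(B)$ is the compression of $(1-\kappa_{kl}/2)^{N''_l(s,t)}$. The Cauchy–Schwarz inequality now gives $|\Lambda_k(t,s)|\le\frac12\big(m(t,s)+m(s,t)\big)$, where

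$$m(t,s)=\Big\langle a_k(t)\Omega,\ \prod_{l\ne k}(1-\kappa_{kl}/2)^{N''_l(s,t)}\,a_k(t)\Omega\Big\rangle .$$

The integral of $m$ over $J\times J$ is $\mu_{kJ}$. ∎

**Lemma 4.** There is an absolute constant $c_0$ such that, for every integer $D\ge2$,

$$\sum_{k,J}\Pr\big[\chi^2\mu_{kJ}>c_0D^6\big]\le cn(1+K/D).$$

*Proof:* Let $x_t\in[0,1]$ be finitely many numbers, and let the $b_t$ be independent fair bits. Then

$$\mathbb E\,\frac{\sum_t(1-b_t)x_t}{1+\sum_tb_tx_t}\le1 .\tag{15}$$

Indeed, the term with index $t$ equals $\frac12\mathbb E[x_t/(1+\sum_{s\ne t}b_sx_s)]$. This is at most $\mathbb E[b_tx_t/\sum_sb_sx_s]$, where $0/0=0$, and these bounds sum to at most 1.

Fix $k$ and $J$, and define

$$X_0=\sum_{t\in N''_k\cap J}\tau_2(t;N''),\quad X_1=\sum_{t\in N'_k\cap J}\tau_4(t;N'),\quad X_2=\sum_{t\in N''_k\cap J}\tau_4(t;N').$$

The $\tau_a$ depend only on the users other than $k$. Averaging over their coins gives

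$$\mathbb E[\tau_2(t;N'')\mid N]=\tau_4(t;N)\le\tau_4(t;N').$$

In the ratio $X_0/(1+X_1)$, replace $\tau_4(t;N')$ by $\tau_4(t;N)$, which can only increase the ratio. Average first over the coins of the other users, and then apply (15) to the coins of user $k$. Since $X_1$ is a function of $N'$, we obtain

$$\mathbb E\frac{\mu_{kJ}}{1+X_1}=\mathbb E\frac{X_0}{1+X_1}\le1,\qquad\mathbb E\frac{X_1}{1+X_2}\le1 .\tag{16}$$

The second inequality is (15) with the two ports exchanged.

Take groups of size $D$, and apply Lemma 2 with $R=4$ to the conditional intensities in the group $G$ of user $k$. The event $\mathcal E=\{J\cap E_k=\emptyset\}$ is determined by $N'$. By (13),

$$\mathbb E[X_21_{\mathcal E}]=\mathbb E\Big[1_{\mathcal E}\int_JS_k(t)\tau_4(t;N')dt\Big]\le8+8\sum_{l\in G\setminus k}\mathbb E\sum_{t\in N''_l\cap J}\tau_4(t;N').$$

In the term with index $l$, enlarge $N''_l$ to $N_l$, keep only the factor $l$ of $\tau_4$, and average over the coins. This bounds the term by

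$$\mathbb E\int_J\ \sum_{t\in N_l\cap J}(1-\kappa_{kl}/8)^{N_l(s,t)}\,ds\le\frac4{\kappa_{kl}},$$

because, for fixed $s$, each exponent $0,1,2,\dots$ occurs at most twice. With (6), we get $\mathbb E[X_21_{\mathcal E}]\le cD^3/\chi^2$.

Apply Markov's inequality to this bound and to the two bounds in (16). Except with probability $3/D$, either $\mathcal E$ fails or

$$\mu_{kJ}\le D\big(1+D(1+cD^4/\chi^2)\big)\le c_0D^6/\chi^2 .$$

An arc of length $\ell$ meets at most $4\ell+2$ cells. By Lemma 2, the event $\mathcal E$ therefore fails for at most $8n$ pairs $(k,J)$ in each group. The sum in the lemma is at most $12nK/D+8n(1+K/D)$. ∎

*Proof of Theorem 1:* Let $p_{kJ}$ be the least integer $p\ge0$ with $\chi^2\mu_{kJ}\le2^p$. Lemma 4 gives

$$\sum_{k,J}\Pr[p_{kJ}>r]\le cn(1+K2^{-r/6}),\qquad r\ge0 .$$

We also have $\sum_{k,J}\mathbb E\mu_{kJ}\le nKP$. For $2^r\ge P^2$, Markov's inequality therefore bounds the same sum by $nK2^{-r/2}$. Multiplying by $2r+1$ and summing over $r$, we find

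$$\sum_{k,J}\mathbb E\,p_{kJ}^2\le cn\big(K+\log^2(e+P)\big).\tag{17}$$

Choose $w_k=\chi^{-2}4^{p_{kJ}}$ on the cell $J$. We bound the three terms in (10).

*Side information.* Comparison with a geometric distribution gives $H(w)\le\sum_{k,J}(1+\mathbb Ep_{kJ})\log2$.

*Determinant.* Let the $b_J\ge0$ be translates of one smooth bump, equal to 1 on $J$ and supported in an interval of length 1. For $f=(\log4)\sum_Jp_{kJ}b_J$ we have $w_k\le\chi^{-2}e^f$. Both $\int f$ and $\sum_{m\ge1}m|\hat f_m|^2\le\|f\|\,\|f'\|$ are at most $c\sum_Jp_{kJ}^2$. By (12),

$$\log\det\Sigma_k\le2n\log(1/\chi)+c\sum_Jp_{kJ}^2 .$$

*Quadratic term.* Condition on $N'$, and expand $F_k$ on each cell in orthonormal Legendre polynomials. The polynomial of degree $r$ has squared maximum $4(2r+1)$. By Lemma 3, its coefficient on $J$ has second moment at most $4(2r+1)\chi^{-2}2^{p_{kJ}}$.

Let $F^{r,+}$ collect the terms of degree $r$ on the cells with $p_{kJ}>r$, and let $F^{r,-}$ collect those on the other cells. By (11),

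$$\mathbb E\|\Sigma_k^{-1/2}\Pi F^{r,+}\|^2\le16n(2r+1)2^{-r}.\tag{18}$$

For $F^{r,-}$, apply Wirtinger's inequality $r$ times on each cell. It shows that every $v\in\mathcal V$ is within $(4\pi)^{-r}\|v^{(r)}\|\le2^{-r}\|v\|$ of a function that is a polynomial of degree less than $r$ on each cell. Such functions are orthogonal to $F^{r,-}$, so

$$\|\Sigma_k^{-1/2}\Pi F^{r,-}\|\le\chi\|\Pi F^{r,-}\|\le\chi2^{-r}\|F^{r,-}\| .$$

Thus (18) holds for $F^{r,-}$ as well. Summing over $r$ with Minkowski's inequality gives $\mathbb E\|\Sigma_k^{-1/2}\Pi F_k\|^2\le cn$.

The theorem follows from (9), (10), (14) and (17). ∎

## VII. Laser Light

For laser light we use the amplitudes themselves as side information. This lets us choose weights that follow the sets $E_k$ closely. In this section $S_l=|A_l|^2$, and $F_k$ is given by (5).

**Lemma 5.** Fix the amplitudes and a user $l\ne k$. Let $f$ be a deterministic function with $|f|^2\le S_l$, and let $Q$ be a deterministic orthogonal projection of rank $n$. Then

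$$\mathbb E\|Q(fe^{i\phi_k})\|^2\le5n/\kappa_{kl}.$$

*Proof:* Condition on all photons except those of user $l$, and absorb their phases into $f$. The remaining factor is $\xi(t)=\exp(i\chi_{kl}N_l(W_{kl}(t)))$. Reversing time if necessary, we have $W_{kl}(t)=[t-m,t]$ with $1\le m\le n/2$. Write $\kappa=\kappa_{kl}$.

For $t\in[j,j+1)$, the Poisson characteristic function gives $|\mathbb E\xi(t)|\le\exp(-\kappa\int_j^tS_l)$. Integrating over each unit interval, we obtain $\|f\,\mathbb E\xi\|^2\le n/(2\kappa)$.

The covariance $\sigma(t,s)$ of $\xi$ vanishes when $s$ and $t$ are at distance at least $m$. If $s<t<s+m$, then $(s,t)$ lies in $W_{kl}(t)\setminus W_{kl}(s)$, and so

$$|\sigma(t,s)|\le2\exp\Big(-\kappa\int_s^tS_l\Big).$$

It follows that $\int|\sigma(t,s)|S_l(s)\,ds\le4/\kappa$ for every $t$. For any unit vector $g$, the inequality of arithmetic and geometric means now gives

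$$\operatorname{Var}\langle g,f\xi\rangle\le\iint|g(t)|^2|f(s)|^2|\sigma(t,s)|\,ds\,dt\le4/\kappa .$$

Sum over an orthonormal basis of the range of $Q$, and add the contribution of the mean. ∎

**Lemma 6.** The sets of Lemma 2 satisfy

$$\sum_{k\in G}\log\det\big(I+R^{16}\Pi1_{E_k}\Pi\big)\le cn\log R .$$

*Proof:* Put $z=e^{2\pi it/n}$, so that each $A_l$ is a polynomial in $z$ of degree at most $n-1$. Extend $S$ and $\beta$ to the complex plane by

$$S(z)=\tfrac12\big(1+|z|^{2n-2}\big)+\sum_{l\in G}|A_l(z)|^2,\qquad\beta(z)=S(z)^2-\sum_{l\in G}|A_l(z)|^4 .$$

Both are sums of squared moduli of polynomials, so their logarithms are subharmonic. They are positive, and $\beta$ grows like $|z|^{4n-4}$. Hence $u=\log(S^2/\beta)$ is smooth on the Riemann sphere, and

$$-\nabla^2u\le\nabla^2\log\beta,\qquad\int_{\mathbb C}\nabla^2\log\beta=8\pi(n-1).$$

Choose a smooth non-decreasing function $\eta$ that vanishes below $\log3$, equals $17\log R$ above $\log R$, and satisfies $\eta'\le100$. This is possible because $R\ge4$. For $f=\eta(u)$, integration by parts gives

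$$\int_{\mathbb C}|\nabla f|^2\le100\int_{\mathbb C}\nabla f\cdot\nabla u=-100\int_{\mathbb C}f\,\nabla^2u\le cn\log R .\tag{19}$$

Wherever $u>\log2$, exactly one user has $|A_k|^2>S/2$. The functions $f_k=f\cdot1\{|A_k|^2>S/2\}$ are therefore smooth, have disjoint supports, and sum to $f$.

On the unit circle, $1+R^{16}1_{E_k}\le e^{f_k}$ and $\sum_k\int f_k\,dt\le17n\log R$. The harmonic extension minimizes the Dirichlet integral, so

$$\sum_{m\ge1}m|\hat f_{k,m}|^2\le\frac1{4\pi}\int_{|z|<1}|\nabla f_k|^2 .$$

Apply (12) to each $f_k$, sum over $k$, and use (19). ∎

*Proof of Theorem 2:* Let $R_j=2^{2^j}$ for $1\le j\le j_*$, where $j_*\ge1$ is the first index with $R_{j_*}\ge P$. At level $j$, take groups of size $R_j$, and let $E_{kj}$ be the sets of Lemma 2 with $R=R_j$. Note that

$$\sum_{j\le j_*}(1+K/R_j)\log R_j\le c\big(K+\log(e+P)\big).\tag{20}$$

Divide the circle into intervals of length $R_j^{-16}$, and let $\tilde E_{kj}$ be the union of those that meet $E_{kj}$. Within a group, this rounding adds a total length of at most $4nR_j^{-16}$.

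To handle large peaks, define $q_k$ on each unit interval as $\lceil\max|A_k|\rceil$ if this maximum exceeds $R_{j_*}$, and as zero otherwise. On a unit interval, $\max S_k\le\int(S_k+|S_k'|)$. Over the circle, $\int|S_k'|\le4\pi\|A_k\|^2$. Hence

$$\sum_k\mathbb E\int q_k\le\frac{2(1+4\pi)}{R_{j_*}}\sum_k\mathbb E\|A_k\|^2\le28nK .\tag{21}$$

We apply Lemma 1 with $\Theta=(A_1,\dots,A_K)$ and

$$w_k=\chi^{-2}\Big(1+\sum_{j\le j_*}R_j^{16}1_{\tilde E_{kj}}+q_k\Big).$$

*Side information.* Cut the circle at $t=0$. At level $j$, the sets of one group then consist of at most $3n$ labeled intervals. Their rounded versions are determined by $3n$ labels and a non-decreasing list of $6n$ grid indices, padded if necessary. There are at most $(R_j+1)^{3n}(eR_j^{16})^{6n}$ possibilities. By (21), the $q_k$ have entropy at most $cnK$. Thus (20) gives $H(w)\le cn(K+\log(e+P))$.

*Determinant.* On positive semidefinite matrices, $\log\det(I+\cdot)$ is subadditive and at most the trace. Use Lemma 6 for the sets $E_{kj}$, and use the trace for the rounding and for $q_k$. With (20) and (21), we obtain

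$$\sum_k\mathbb E\log\det\Sigma_k\le2nK\log(1/\chi)+cn\big(K+\log(e+P)\big).$$

*Quadratic term.* Fix the amplitudes and $k$. Let $B_j$ be the set of times at which $j$ is the first level with $t\notin E_{kj}$. On $B_j$, inequality (13) gives

$$S_k\le2R_j^2\max\Big\{1,\ \max_{l\in G\setminus k}S_l\Big\}.$$

Split $B_j$ into at most $R_j$ pieces according to the term that attains the maximum. On the piece of a user $l$, apply Lemma 5 with $Q=Q_k$, and use (6). On the piece of the constant 1, use $\|Q_k\|\le1$. Minkowski's inequality gives

$$\Big(\mathbb E\|Q_k(w_k^{-1/2}F_k1_{B_j})\|^2\Big)^{1/2}\le\sqrt{30n}\,\frac{R_j^3}{\chi}\,\sup_{B_j}w_k^{-1/2}.$$

For $j=1$, the right side is at most $c\sqrt n$. For $j\ge2$, we have $B_j\subset E_{k,j-1}$, so $w_k\ge\chi^{-2}R_j^8$ on $B_j$. The right side is then at most $\sqrt{30n}/R_j$, which is summable over $j$.

The remaining times lie in $E_{kj_*}$, where $|F_k|^2/w_k\le1+q_k$. By (11) and (21), the quadratic terms in (10) therefore sum to at most $cnK$. The theorem follows from (9) and (10). ∎

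## VIII. Achievable Rates

*Proof of Theorem 3:* If only one user transmits, then (7) is a Gaussian channel with capacity $\log(1+P)$.

For the other bound, let $p=\min\{P,\chi^{-2/3}\}$. We may assume that $p\ge1$. Let all users send independent signals $A_l\sim\mathcal{CN}(0,pI)$ on $\mathcal V$. The rates $I(A_k;Y_k)/n$ are simultaneously achievable, and $\phi_k$ is independent of $A_k$.

For $|t-s|\le1$, user $l$ contributes to $\phi_k(t)-\phi_k(s)$ the difference of two photon counts, multiplied by $\chi_{kl}$. By stationarity, this difference has mean zero. Each count has second moment at most $p+2p^2$. The contributions are independent, so

$$\mathbb E|\phi_k(t)-\phi_k(s)|^2\le6p^2\sum_{l\ne k}\chi_{kl}^2\le c\chi^2p^2\le c/p .\tag{22}$$

On $[j,j+1)$, let $\theta(t)$ be $\phi_k(j)$ rounded to a multiple of $p^{-1/2}$. By (22), each increment of $\sqrt p\,\theta$ is an integer with bounded second moment. The entropy of $\theta(0)$ is bounded as $n$ grows. Hence $H(\theta)\le cn$ for large $n$.

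With $T=\Pi e^{i\theta}\Pi$, equations (7) and (22) give

$$Y_k=TA_k+Z_k+\Delta_k,\qquad\mathbb E\|\Delta_k\|^2\le cn .$$

Put $\Sigma=(I/p+T^*T)^{-1}$ and $\hat A=\Sigma T^*Y_k$. Without $\Delta_k$, the error $A_k-\hat A$ would have covariance $\Sigma$ given $\theta$. Since $T\Sigma T^*\le I$, we have $\mathbb E\|\Sigma^{-1/2}(A_k-\hat A)\|^2\le cn$. A Gaussian cross-entropy bound on $h(A_k|Y_k,\theta)$ now yields

$$I(A_k;Y_k)\ge I(A_k;Y_k,\theta)-H(\theta)\ge\mathbb E\log\det(I+pT^*T)-cn .$$

The eigenvalues of $T^*T$ lie in $[0,1]$. By concavity, the log-determinant is at least $\operatorname{tr}(T^*T)\log(1+p)$. At distance $x$ we have $|\Pi(t,s)|^2\le\min\{1,x^{-2}\}$, and (22) gives $\mathbb E|\theta(t)-\theta(s)|^2\le c(1+x)^2/p$. Therefore

$$n-\mathbb E\operatorname{tr}T^*T=\iint|\Pi(t,s)|^2\,\mathbb E\big[1-\cos(\theta(t)-\theta(s))\big]\,ds\,dt\le cn/\sqrt p .$$

We conclude that $I(A_k;Y_k)\ge n(\log p-c)$. ∎

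Adding the classical SPM phase of (1) to $\phi_k$ would only increase $\mathbb E\|\Delta_k\|^2$ by a multiple of $nM^2$. The second bound of Theorem 3 would then hold with a constant that depends on $M$.

*Example:* Consider a carrier spacing of 50 GHz at 1550 nm, with $\gamma=1.3\ \mathrm{W^{-1}km^{-1}}$ and $d=6.8$ ps/km. The photon energy is $1.28\times10^{-19}$ J, so $\chi\approx4.9\times10^{-8}$. The leading terms of the two sides of (8) are about 16 and 49 bits/s/Hz. Our additive constants are large and have not been optimized, so these figures indicate scaling only.

## IX. Conclusion

We studied a band-limited WDM model with GVM, an instantaneous Kerr response and quantized fields. With many users, its spectral efficiency has a ceiling of order $\log(1/\chi)$ that is independent of the launch power. No code, quantum state or joint receiver removes this ceiling. In particular, interference focusing cannot give every user the pre-log 1 at a fixed bandwidth.

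We have not determined the coefficient of $\log(1/\chi)$, which without SPM lies between $2/3$ and $2$. We have also not shown that the sum pre-log is bounded independently of $K$ for non-classical light. The proofs do not cover second-order dispersion, four-wave mixing, or a finite Kerr response time, which would smooth the phase steps.
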